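# Convergence and linear rate of the relaxation method from one inequality, for feasible sets with interior points

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Gutiérrez and Todorov proved that the extended relaxation method for an arbitrary system of linear inequalities converges when the feasible set has interior points and the relaxation parameters vary in $[\nu,2]$, with $\nu>0$. Under further restrictions they obtained a linear rate. We derive both theorems from one elementary inequality, evaluated at an interior point and at the current iterate. No Farkas lemma, error bound or projection onto the feasible set is needed. The rate is explicit and holds under the hypotheses of the convergence theorem alone, so reflection steps are allowed.

## 1 Introduction

Consider a linear semi-infinite system

$$\sigma=\{a_t'x\ge b_t,\ t\in T\},$$

where $T$ is any nonempty set, $a_t\in\mathbb R^n\setminus\{0_n\}$ and $b_t\in\mathbb R$. Let $F$ be its feasible set. Since $F$ is convex, $\dim F=n$ holds exactly when $\operatorname{int}F\ne\emptyset$.

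The relaxation method of Agmon [1] and of Motzkin and Schoenberg [12] looks for a point of $F$ by moving orthogonally towards the hyperplane of a violated inequality. The step is $\lambda_r$ times the distance to that hyperplane, so $\lambda_r=1$ gives a projection and $\lambda_r=2$ a reflection. Goffin [7] studies the finite case in detail. Infinite systems are treated by Hu [10] and, with a fixed parameter, by González-Gutiérrez, Hernández Rebollar and Todorov [8].

In [9], González-Gutiérrez and Todorov let $\lambda_r$ change at every step, and they only ask that the chosen inequality be the most violated one up to a factor $M$. They prove two theorems.

- **Convergence** [9, Theorem 3]. If $\dim F=n$ and $\lambda_r\in[\nu,2]$ with $\nu>0$, the method stops in $F$ or converges to a point $\bar x\in F$.
- **Linear rate** [9, Theorem 7]. If, in addition, $\sup_r\lambda_r<2$, $\inf_t\|a_t\|>0$ and $\sup_t\|a_t\|<\infty$, then there are $M>2$ and $\theta\in(0,1)$ with $\|x^r-\bar x\|\le\theta^r\|x^0-\bar x\|$ for all large $r$.

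Their first proof uses plane coordinates adapted to each step. The second rests on an error bound, obtained as in [10] and proved with the semi-infinite Farkas lemma.

The shortest route to these two theorems that we know of goes through Fejér monotonicity (see [3], and [11] for a more recent treatment of rates). One first shows that no step increases the distance to any point of $F$. Convergence then follows from the fact that such a sequence converges when $F$ has interior points [12, 15]. The rate takes three more steps:

1. a Slater-type error bound for $d(x^r,F)$, as in [16];
2. a contraction of $d(x^r,F)$, obtained by projecting onto $F$;
3. the estimate $\|x^r-\bar x\|\le 2d(x^r,F)$.

The gain in the second step is proportional to $\lambda_r(2-\lambda_r)$, so it vanishes for reflections.

In this note we keep the term that the Fejér inequality discards, namely the signed violation at the comparison point. The resulting inequality holds at every point, feasible or not. At an interior point it shows that the path has finite length, which gives convergence. Used at that point and at the current iterate, it shows that each step covers a fixed fraction of the remaining path, which gives the rate. Both theorems of [9] follow, the second for every $M$ and without its additional hypotheses.

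The ingredients have precedents. Lemma 3 is a form of the basic distance inequality for subgradient methods (cf. [14]). Telescoping it at an interior point is classical: it underlies Raik's theorem [15], Ridgway's proof for the perceptron (see [4]) and the convergence proof in [9] itself. For convergence alone, therefore, we only shorten a known argument. The new simplification is that the same inequality also gives the rate. There we borrow three ideas:

- playing a linear lower bound on a displacement against a square-root upper bound, as in the perceptron proof of Block [5] and Novikoff [13];
- using an iterate as the comparison point, as in the last-iterate analysis of subgradient methods [17];
- running the recursion on the remaining path length, as Attouch and Bolte do [2].

We have not found this combination applied to the relaxation method.

Section 2 states the algorithm and proves its convergence. Section 3 proves the linear rate, and Section 4 tests the statements on two examples. No result from the references is used in the proofs.

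## 2 The projection algorithm and its convergence

Dividing each inequality by $\|a_t\|$ changes neither $F$ nor the iterates of the method in [9]. We therefore assume that $\|a_t\|=1$ for all $t$, and define the *signed violation*

$$v(y)=\sup_{t\in T}\,(b_t-a_t'y),\qquad y\in\mathbb R^n .$$

Thus $F=\{y: v(y)\le 0\}$.

Suppose that $\dim F=n$, and fix a closed ball in $F$ with center $z$ and radius $\delta>0$. Since $z-\delta a_t\in F$ for every $t$,

$$v(z)\le-\delta. \tag{1}$$

In particular $v$ is finite everywhere, because $v(y)\le v(z)+\|y-z\|$.

**Algorithm 1** *Fix $M>1$, $\nu\in(0,2]$ and $x^0\in\mathbb R^n$. For $r=0,1,2,\dots$:*

1. *Put $\mu_r=v(x^r)$. If $\mu_r\le 0$, stop, since $x^r\in F$.*
2. *Pick any $t_r\in T$ such that $\varepsilon_r:=b_{t_r}-a_{t_r}'x^r\ge\mu_r/M$.*
3. *Pick any $\lambda_r\in[\nu,2]$ and put $x^{r+1}=x^r+\lambda_r\varepsilon_r a_{t_r}$.*

**Remark 2** Every run of the algorithm in [9] is a run of Algorithm 1. There, Step 2 is carried out by finding an index with $\varepsilon_r>\mu_r-\beta_r$ and halving the tolerance $\beta_r>0$ until $\beta_r<(M-1)\varepsilon_r$. This test is passed at the latest when $\beta_r\le(1-1/M)\mu_r$, and it gives $\mu_r<\varepsilon_r+\beta_r<M\varepsilon_r$.

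Write $\ell_r=\lambda_r\varepsilon_r=\|x^{r+1}-x^r\|$ for the length of step $r$. By Steps 2 and 3,

$$0<\frac{\nu}{M}\,\mu_r\le\ell_r\le2\varepsilon_r. \tag{2}$$

**Lemma 3** *For every step $k$ and every $y\in\mathbb R^n$,*

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le 2\ell_k\,v(y). \tag{3}$$

**Proof.** Since $a_{t_k}'x^k=b_{t_k}-\varepsilon_k$, the left side equals

$$\ell_k^2+2\ell_k\,a_{t_k}'(x^k-y)=\ell_k(\ell_k-2\varepsilon_k)+2\ell_k\,(b_{t_k}-a_{t_k}'y).$$

The first term on the right is at most $0$ by (2), and the second is at most $2\ell_kv(y)$. ■

**Theorem 4** *If $\dim F=n$, then Algorithm 1 either stops at a point of $F$ or generates an infinite sequence with $\sum_k\ell_k<\infty$ that converges to a point $\bar x\in F$.*

**Proof.** Suppose that it does not stop. By (1) and (3),

$$2\delta\ell_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2. \tag{4}$$

The right side telescopes, so $\sum_k\ell_k<\infty$ and $x^k$ converges to some $\bar x$. For each $t$, (2) gives $b_t-a_t'x^k\le\mu_k\le M\ell_k/\nu\to0$. Hence $\bar x\in F$. ■

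## 3 Rate of convergence

A run that stops reaches $F$ exactly, so only infinite runs need an estimate. For such a run put

$$L_r=\sum_{k\ge r}\ell_k,\qquad \kappa=\frac{\|x^0-z\|}{\delta},\qquad q=1-\frac{\nu}{2M\kappa^2}.$$

Here $L_r>0$ is the length of the path that remains after $x^r$. Since $x^0\notin F$, we have $\kappa>1$, and so $0<q<1$.

**Theorem 5** *Let $\dim F=n$, and let $\{x^r\}$ be an infinite sequence generated by Algorithm 1, with limit $\bar x$. Then*

$$\|x^r-\bar x\|\le\kappa\,q^r\,\|x^0-\bar x\|\qquad\text{for all } r\ge0.$$

*In particular, for each $\theta\in(q,1)$ we have $\|x^r-\bar x\|\le\theta^r\|x^0-\bar x\|$ for all large $r$.*

**Proof.** Summing (3) over $k\ge r$ with $y=x^r$ gives

$$\|x^r-\bar x\|^2\le2\mu_rL_r. \tag{5}$$

By (4), the iterates and their limit lie within distance $\|x^0-z\|=\kappa\delta$ of $z$. Summing (4) over $k\ge r$ and factoring the difference of squares gives

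$$2\delta L_r\le\|x^r-z\|^2-\|\bar x-z\|^2\le2\kappa\delta\,\|x^r-\bar x\|. \tag{6}$$

By (6) and (5), $L_r^2\le2\kappa^2\mu_rL_r$. Dividing by $L_r$ and using (2), we get

$$L_r\le2\kappa^2\mu_r\le\frac{2M\kappa^2}{\nu}\,\ell_r .$$

Thus $L_{r+1}=L_r-\ell_r\le qL_r$. With (6) for $r=0$, this yields

$$\|x^r-\bar x\|\le L_r\le q^rL_0\le\kappa\,q^r\|x^0-\bar x\|.$$

Finally, $\kappa q^r\le\theta^r$ as soon as $r\ge\ln\kappa/\ln(\theta/q)$. ■

**Remark 6** By Remark 2, Theorems 4 and 5 contain Theorems 3 and 7 of [9]. The bounds on $\|a_t\|$ assumed there are removed simply by normalizing. The condition $\sup_r\lambda_r<2$ is removed by the new argument, in which the factor $\lambda_r(2-\lambda_r)$ plays no role. The proofs also hold word for word in a real Hilbert space, provided that $\operatorname{int}F\neq\emptyset$.

## 4 Examples

Both examples have $n=1$ and are computed exactly. The first shows that infinite runs do occur with $\lambda_r=2$. It also shows that, for Algorithm 1, the order $\nu/M$ of the gap $1-q$ cannot be improved.

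**Example 7** Let $\sigma=\{x\ge-t,\ t\ge0\}$, so that $F=[0,\infty)$. Take $M>2$, $x^0=-1$ and $\lambda_r=\nu\in(0,2]$. At a point $x^r<0$ we have $\mu_r=|x^r|$, and the index $t_r=(1-1/M)|x^r|$ gives $\varepsilon_r=\mu_r/M$. Hence

$$x^r=-\left(1-\frac{\nu}{M}\right)^r .$$

With $z=\delta$ we have $\kappa=1+1/\delta$. As $\delta\to\infty$, the ratio $q$ of Theorem 5 tends to $1-\nu/(2M)$, while the true ratio is $1-\nu/M$.

The second example shows that the hypothesis on $F$ cannot be dropped when reflections are allowed.

**Example 8** Let $\sigma=\{x\ge0,\ -x\ge0\}$, so that $F=\{0\}$. With $x^0=1$ and $\lambda_r=2$ we get $x^r=(-1)^r$, which does not converge.

## 5 Conclusions

When $F$ has interior points and $\lambda_r\in[\nu,2]$, inequality (3) gives both the convergence of the extended relaxation method and an explicit linear rate. Applied at an interior point, it bounds the remaining path length by a multiple of the distance to the limit. Applied at the current iterate, it bounds the square of that distance by twice the current violation times the remaining length. Together these bounds force the remaining length to decrease geometrically.

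The analysis covers every admissible choice of the parameters, including the random choices tested in [9]. It does not explain why those choices performed well in the experiments reported there. Nor does it address the cost of Step 2, for which see [6].
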